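\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}

\title{Sparse Quadratic Programs and Polynomial Roots Without Duality or Schur Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shu showed that the value of a sparse quadratic program with one positive definite constraint is at least the largest real root of a polynomial built from principal minors. He also showed that a greedy algorithm, given an oracle for the combination of minors, finds a solution meeting this bound. We give a short elementary proof of both statements. A kernel vector takes the place of the convex reformulation and conic duality. One interpolation formula, valid at every matrix, takes the place of the Schur complements and directional derivatives used to implement the algorithm.
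\end{abstract}

\maketitle

\section{Introduction}
\subsection{Problem Setup}
Fix integers $1\le k\le n$, real symmetric $n\times n$ matrices $A_0$ and $A_1$, and a family $\Delta$ of $k$-element subsets of $[n]$. Let $\R^S$ denote the vectors in $\R^n$ that vanish outside $S$. We study the program
\begin{equation}\label{eq:qcqp}
    \begin{aligned}
        \max\quad & x^{\intercal}A_0x\\
        \text{s.t.}\quad & x^{\intercal}A_1x = 1\\
            & x \in \R^S \text{ for some } S\in\Delta.
    \end{aligned}
    \tag{QCQP$_\Delta$}
\end{equation}
When $\Delta$ consists of all $k$-element sets, the last condition says that $x$ has at most $k$ nonzero entries. This case covers sparse principal component analysis and sparse linear regression. Shu \cite{shu} approached the program through the following polynomials, which had been investigated by Blekherman, Kummer, Sanyal, Shu and Sun \cite{bksss}.

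\begin{defi}
An \emph{LPM polynomial} (linear combination of principal minors) supported on $\Delta$ is a nonzero polynomial in a symmetric matrix $X$ of the form
\[
    p(X)=\sum_{S\in\Delta}a_S\det(X|_S),\qquad a_S\in\R,
\]
where $X|_S$ is the submatrix with rows and columns in $S$.
\end{defi}

Write $\eta(h)$ for the largest real root of $h\in\R[t]$. We set $\eta(h)=-\infty$ if $h$ has no real root or is the zero polynomial.

\begin{theorem}[{\cite[Theorem 1.2]{shu}}]\label{thm:root}
Let $A_1$ be positive definite, and let $p$ be an LPM polynomial supported on $\Delta$ with all $a_S\ge0$. Put $g(t)=p(tA_1-A_0)$. Then some feasible point $x$ of \eqref{eq:qcqp} satisfies $x^{\intercal}A_0x\ge\eta(g)$.
\end{theorem}

The main theorem of \cite{shu} is the effective form of this bound, restated below as Theorem~\ref{thm:greedy}. It says that the support of such a point can be built greedily, using only an oracle that evaluates $p$.

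\subsection{Contributions}
We prove both theorems under their original hypotheses. The argument in \cite{shu} has three components, of which we keep one.

The first is a proof of Theorem~\ref{thm:root} by convex optimization. The program is lifted to a cone generated by sparse rank one matrices, the lift is observed to be exact, and strong duality is applied. The guarantee for the greedy algorithm then relies on this theorem. We drop this component entirely. At a root of a single minor, the corresponding submatrix has a kernel vector, and that vector is already the desired solution.

The second is the computation of the polynomials that guide the algorithm \cite[Lemmas 8.4 and 8.5]{shu}. It factors each of them through a Schur complement, introduces an auxiliary polynomial of lower degree, expresses that polynomial as an iterated directional derivative, and obtains the derivative by interpolation. We replace this chain by the single formula \eqref{eq:formula}. No submatrix is inverted, so the formula also holds where the Schur complement is undefined.

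The third is a counting identity and a sign argument, which show that a greedy step never lowers the root \cite[Lemma 8.1]{shu}. We retain these ideas. Once the sign argument is isolated, as Lemma~\ref{lem:sum}, it serves for both theorems.

The tools themselves are not new. The effect of diagonal scaling on an LPM polynomial is recorded in \cite[Section 7]{shu} for a different purpose. Recovering a restricted sum over subsets by scaling variables and interpolating is a standard device, which Celis, Deshpande, Kathuria, Straszak and Vishnoi \cite[Section 2]{celis} apply to determinantal point processes. Another quick route to Theorem~\ref{thm:root} alone is the positivity observation that ends the proof of \cite[Theorem 2.1]{bksss}, applied to $vA_1-A_0$ with $v$ the optimal value. Finally, the greedy scheme is close to the derandomized volume sampling of Deshpande and Rademacher \cite{dr} and to the interlacing families of Marcus, Spielman and Srivastava \cite{mss}. The latter need interlacing to find a summand whose largest root is small, whereas finding one whose largest root is large needs no such hypothesis.

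We use no result of these papers. Besides elementary algebra, the proof needs only Sturm's theorem, for locating a root of an explicitly given univariate polynomial.

\subsection{Paper Layout}
Section~\ref{sec:root} proves Theorem~\ref{thm:root}. Section~\ref{sec:greedy} describes the algorithm and states the main theorem, and Section~\ref{sec:proofs} proves it. Section~\ref{sec:conclusion} ends with a question about the number of oracle calls.

\section{LPM Bounds for Sparse QCQPs}\label{sec:root}
For $S\in\Delta$, put
\[
    g_S(t)=a_S\det\big((tA_1-A_0)|_S\big),\qquad\text{so that}\qquad g=\sum_{S\in\Delta}g_S .
\]
Each $g_S$ has degree at most $k$, and its coefficient of $t^k$ is $a_S\det(A_1|_S)$. Under the hypotheses of Theorem~\ref{thm:root}, it is therefore either zero or has a positive leading coefficient.

\begin{lemma}\label{lem:sum}
If each of $h_1,\dots,h_r\in\R[t]$ is zero or has a positive leading coefficient, then
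\[
    \eta(h_1+\dots+h_r)\le\max_i\eta(h_i).
\]
\end{lemma}
\begin{proof}
We may assume that some $h_i$ is nonzero. Let $t>\max_i\eta(h_i)$. Every nonzero $h_i$ is eventually positive and has no root in $[t,\infty)$, so it is positive at $t$. Hence $t$ is not a root of the sum.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $A_1$ be positive definite and let $S\in\Delta$. If $\lambda=\eta(g_S)$ is finite, then some $x\in\R^S$ has $x^{\intercal}A_1x=1$ and $x^{\intercal}A_0x=\lambda$.
\end{lemma}
\begin{proof}
The matrix $(\lambda A_1-A_0)|_S$ is singular. Extend a nonzero vector in its kernel by zeros to $x\in\R^S$, and scale it so that $x^{\intercal}A_1x=1$. Then $0=x^{\intercal}(\lambda A_1-A_0)x=\lambda-x^{\intercal}A_0x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
Feasible points exist, and any of them will do if $\eta(g)=-\infty$. Otherwise, Lemma~\ref{lem:sum} gives $S\in\Delta$ with $\eta(g_S)\ge\eta(g)$, and Lemma~\ref{lem:kernel} gives $x$.
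\end{proof}

\section{The Greedy Conditioning Heuristic}\label{sec:greedy}
For $T\subseteq[n]$, define the \emph{conditional polynomial} $p|_T$ and its univariate restriction $g_T$ by
\[
    p|_T(X)=\sum_{S\in\Delta,\ S\supseteq T}a_S\det(X|_S),\qquad g_T(t)=p|_T(tA_1-A_0).
\]
This agrees with the previous notation when $T\in\Delta$, and $g_\varnothing=g$. We abbreviate $T\cup\{j\}$ to $T+j$.

Shu's \emph{greedy conditioning heuristic} starts from $T=\varnothing$. While $|T|<k$, it chooses $j\notin T$ maximizing $\eta(g_{T+j})$, with ties broken arbitrarily, and replaces $T$ by $T+j$.

\begin{theorem}[{\cite[Theorem 3.1]{shu}}]\label{thm:greedy}
Let $p$ be an LPM polynomial supported on $\Delta$, given by an oracle that returns its exact value at any symmetric matrix.
\begin{enumerate}
    \item[(a)] For every $T\subseteq[n]$, one can compute $\eta(g_T)$ with polynomially many oracle calls and arithmetic operations.
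    \item[(b)] If $A_1$ is positive definite and all $a_S\ge0$, then the set $T$ returned by the heuristic satisfies
    \[
        \max\{x^{\intercal}A_0x : x\in\R^T,\ x^{\intercal}A_1x=1\}\ge\eta(g).
    \]
\end{enumerate}
\end{theorem}

The hypotheses in (b) are the standing assumptions of \cite[Section 3]{shu}. As in that paper, computing a root means finding it to any prescribed accuracy, and comparisons count as operations. The proof makes the dependence on the accuracy explicit.

\section{Proofs for Section~\ref{sec:greedy} on the Greedy Conditioning Heuristic}\label{sec:proofs}
We first write a conditional polynomial as a fixed linear combination of values of $p$.

\begin{lemma}\label{lem:scaling}
Let $m=|T|$, and let $D_s$ be the diagonal matrix with diagonal entries $s$ on $T$ and $1$ elsewhere. For every symmetric $X$,
\begin{equation}\label{eq:formula}
    p|_T(X)=\sum_{s=0}^{m}\frac{p(D_sXD_s)}{\prod_{0\le r\le m,\ r\ne s}(s^2-r^2)}.
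\end{equation}
\end{lemma}
\begin{proof}
Taking a factor $s$ out of each row and each column indexed by $S\cap T$ gives
\[
    p(D_sXD_s)=\sum_{S\in\Delta}(s^2)^{|S\cap T|}\,a_S\det(X|_S).
\]
This is a polynomial of degree at most $m$ in $s^2$. Since $|S\cap T|=m$ exactly when $S\supseteq T$, its coefficient of $(s^2)^m$ is $p|_T(X)$. Lagrange interpolation at the nodes $0^2,1^2,\dots,m^2$ expresses that coefficient as \eqref{eq:formula}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
(a) If $|T|>k$, then $g_T=0$. Otherwise, apply \eqref{eq:formula} to $X=tA_1-A_0$ for $t=0,1,\dots,k$, and interpolate. This yields the exact coefficients of $g_T$ after $(k+1)(|T|+1)$ oracle calls and $O(k^2n^2)$ arithmetic operations.

What remains is ordinary root finding. If $g_T$ is constant, then $\eta(g_T)=-\infty$. If $g_T=\sum_{i\le d}c_it^i$ has degree $d\ge1$, then its real roots lie in $(-R,R)$, where $R=1+\max_{i<d}|c_i/c_d|$. Sturm's theorem \cite[Chapter 2]{bpr} counts the distinct roots in any given interval with polynomially many operations in $d$. One such count decides whether $\eta(g_T)=-\infty$. If it is finite, bisection finds it to within $\varepsilon\in(0,1)$ with $O(\log(2R/\varepsilon))$ further counts.

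(b) Let $|T|<k$. A set $S\in\Delta$ containing $T$ contains $T+j$ for exactly $k-|T|$ indices $j\notin T$, so
\[
    (k-|T|)\,g_T=\sum_{j\notin T}g_{T+j}.
\]
Each $g_{T+j}$ is a sum of polynomials $g_S$ with $S\in\Delta$, and so is zero or has a positive leading coefficient. By Lemma~\ref{lem:sum}, $\eta(g_T)\le\max_{j\notin T}\eta(g_{T+j})$. Thus no step of the heuristic decreases $\eta(g_T)$, and the final set has $\eta(g_T)\ge\eta(g)$.

If $\eta(g)=-\infty$, there is nothing to prove. Otherwise $\eta(g_T)$ is finite. Then $g_T\neq0$ and $|T|=k$, so $T\in\Delta$, and Lemma~\ref{lem:kernel} supplies a feasible $x\in\R^T$ of value $\eta(g_T)\ge\eta(g)$.
\end{proof}

\begin{remark}
The maximizing index in each step can also be found exactly. The real roots of two nonzero polynomials of degree at most $k$ can be ordered using polynomially many arithmetic operations and sign tests in $k$, by means of Thom encodings \cite[Section 10.4]{bpr}. Since the coefficients of each $g_{T+j}$ are known exactly, the whole heuristic then takes a number of operations polynomial in $n$ alone.
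\end{remark}

\section{Conclusions and Future Directions}\label{sec:conclusion}
The root bound and its effective form rest on three facts: a sum of positive numbers is not zero, a singular matrix has a kernel vector, and a determinant scales with its rows and columns. None of the polynomials involved has to be real rooted.

We have treated $p$ as a black box throughout, and have not revisited the faster implementations that \cite[Section 9]{shu} develops for the sum of all $k\times k$ principal minors. For a general $p$, the heuristic examines at most $nk$ sets, so the implementation above makes $O(nk^3)$ oracle calls. We have not tried to optimize this count.

\begin{question}
Under the hypotheses of Theorem~\ref{thm:root}, how many evaluations of $p$ does a polynomial time algorithm need in order to find a feasible point of value at least $\eta(g)$?
\end{question}

\end{document}
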